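# Optimal Regret for Every Cost Class in Stage-Wise Constrained Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a stage-wise constraint, a contextual bandit learner must keep its expected cost below a threshold at every context and round, although the cost function is unknown. Existing guarantees for nonlinear costs assume convexity or bounded eluder dimension. We determine the optimal regret for arbitrary cost classes, at every horizon. With finitely many actions, it is an explicit function of a one-sided star number for stochastic contexts, and of its sequential version for adversarial contexts. One algorithm, CS-Filter, attains this value at every cost function in the class without knowing either number. The bounds match up to factors polynomial in the number of actions, the inverse safety gap and $\log T$, and an entropy factor that disappears at high confidence. For arbitrary action spaces and a known context distribution, we show that the high-confidence minimax regret of any finite model class $\mathcal M$ is the value of a deterministic planning problem, up to a factor $O(\log|\mathcal M|)$.

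## 1 Introduction

A dosing rule must respect a risk limit for every patient, including those treated while the rule is still being learned. Contextual bandits with stage-wise constraints formalize this requirement. They were first studied with linear costs (Amani et al., 2019; Pacchiano et al., 2021).

For nonlinear models, Pacchiano et al. (2024) bound regret through the eluder dimensions of the reward and cost classes. Hu, Simchi-Levi and Azizan (2025) obtain $\widetilde O(\sqrt T)$ regret with a general reward class and a convex cost class of polylogarithmic entropy. They also show that these cost assumptions still bound the eluder dimension, and that small entropy alone permits linear regret. They leave open which nonconvex classes can be learned. We answer the quantitative form of their question:

> *Given any cost class, what is the least regret compatible with feasibility in every round, and does one algorithm attain it?*

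**Our contribution.** With finitely many actions, the answer is

$$\Psi_c(T,L)=\sup_{0<\eta\le1}\ \eta\,\min\{T,\ L(\mathfrak d_c(\eta)+\eta^{-2})\}.\tag{1}$$

Here $c$ is the true cost and $L$ is a logarithmic confidence parameter. The number $\mathfrak d_c(\eta)$ counts possible violations of size $\eta$ that must be ruled out separately. It has one version for stochastic contexts and one for adversarial contexts.

- **An upper bound for every class.** CS-Filter is feasible throughout and attains (1). For stochastic contexts, its only estimator is an offline regression oracle.
- **A lower bound at every cost function.** For worst-case rewards and contexts, no safe algorithm improves on (1) at any $c$, even an algorithm tailored to that $c$. The result covers all rates, and every exponent between $1/2$ and $1$ occurs.
- **Arbitrary actions and constraints.** For a given finite model class and context distribution, we characterize the minimax regret with no design condition, safe action or additive $\sqrt T$ term.

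The main algorithmic idea is simple. Probability mass that is withdrawn from a decision for safety reasons is spent on exploration. The main step of the lower bound shows that, in the worst case, no allocation of exploration is substantially better.

**Paper structure.** Table 1 compares the closest results, and Appendix A credits earlier ideas. Sections 2–4 give the model, the algorithm and the finite-action theorems. Section 5 treats infinite actions. Proofs are in Appendices B–F and examples are in Appendix G.

*Table 1. Results with high-probability feasibility in every round.*

| Work | Cost class | Regret controlled by | Necessity for nonlinear classes |
|---|---|---|---|
| Pacchiano et al. (2024) | Finite | Reward and cost eluder dimensions | Not shown |
| Sridharan and Yoo (2024) | General | Eluder dimension and a per-round trade-off | Asymptotic condition |
| Hu et al. (2025) | Convex | Covering entropy | One nonconvex counterexample |
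| This work | Arbitrary | Formula (1) | Every class, cost function and horizon |

## 2 Problem Setup

**Notation.** For a distribution $p$ on actions, $h(x,p)=\sum_a p(a)h(x,a)$. For a policy $\pi$, $h(x,\pi)=h(x,\pi(\cdot\mid x))$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants. All suprema and selections are assumed measurable.

### 2.1 Contextual Bandits with Stage-wise Constraints

There are $K\ge2$ actions and known classes $\mathcal F,\mathcal C$ of $[0,1]$-valued functions. The history before round $t$, including all randomization, determines the learner's policy $\pi_t$ and a context law $Q_t$. Then $X_t\sim Q_t$ and $A_t\sim\pi_t(\cdot\mid X_t)$ are drawn.

With $Z_t=(X_t,A_t)$, the learner observes $f^*(Z_t)$ and $c^*(Z_t)$ in conditionally centered, 1-sub-Gaussian noise, where $f^*\in\mathcal F$ and $c^*\in\mathcal C$. This includes labels in $[0,1]$. Contexts are *stochastic* if every $Q_t$ equals one unknown $Q$. They are *adversarial* if each $Q_t$ is a point mass chosen from the history.

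A policy is *feasible* if $c^*(x,\pi)\le\tau$ for every $x$, where $\tau\in(0,1)$ is known. Let $\pi^*$ be a pointwise optimal feasible policy, and put

$$\operatorname{Reg}(T)=\sum_{t=1}^T\mathbb E_{X\sim Q_t}[f^*(X,\pi^*)-f^*(X,\pi_t)].$$

An algorithm is *$\delta$-safe* if, under every model, all its policies are feasible with probability at least $1-\delta$.

**Assumption 1.** A known action $a_0$ has $c(x,a_0)=c_0<\tau$ for all $x$ and all $c\in\mathcal C$. Write $\Delta=\tau-c_0$.

### 2.2 Function Classes and Offline Regression

Let $N<\infty$ be the total size of proper uniform $1/T$-nets of $\mathcal F$ and $\mathcal C$.

**Assumption 2.** Offline oracles return $\hat f^t\in\mathcal F$ and $\hat c^t\in\mathcal C$ from the first $t-1$ observations. For a known $B$, with probability at least $1-\delta/4$, both $\sum_{i<t}(\hat f^t-f^*)^2(Z_i)$ and $\sum_{i<t}(\hat c^t-c^*)^2(Z_i)$ are at most $B$ for all $t\le T$.

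Least squares over the nets gives $B=16\log(16N/\delta)$ by Lemma 2. We set

$$L=8B+20\log(16N/\delta).$$

**Definition 1.** An *$\eta$-threat* to $c\in\mathcal C$ is a triple $(x,p,c')$ with $c'\in\mathcal C$, $c(x,p)\le\tau$ and $c'(x,p)\ge\tau+\eta$. For a list of threats $(x_i,p_i,c_i)$, with repetitions allowed, put

$$A_{ij}=\sum_a\,(p_j(a)+\eta)\,(c_i(x_j,a)-c(x_j,a))^2 .$$

The *safety star number* $\mathfrak s_c(\eta)$ is the supremum of the lengths of lists with $\sum_{j\ne i}A_{ij}\le1$ for all $i$. The *safety eluder number* $\mathfrak e_c(\eta)$ is defined in the same way with $\sum_{j<i}A_{ij}\le1$.

In (1), $\mathfrak d=\mathfrak s$ for stochastic contexts and $\mathfrak d=\mathfrak e$ for adversarial contexts.

Only deviations that make a feasible decision infeasible count as threats. The weight $p_j(a)+\eta$ has two parts. The first is the information supplied by the intended decision. The second reflects that a learner already losing $\eta$ to caution can afford to sample every action at rate $\eta$.

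## 3 Algorithm Design

CS-Filter computes a target policy from point estimates and then passes it through a safety filter.

**Algorithm 1 (CS-Filter).** Set $\mathcal S_0=\mathcal C$. In each round $t$:

1. Fit $\hat f^t,\hat c^t$ and form $\mathcal S_t$ by (2). If it is empty, play $a_0$ from now on.
2. Compute the target $\rho_t$ by (5).
3. Compute $\pi_t$ by (3), observe $X_t$, and sample $A_t\sim\pi_t(\cdot\mid X_t)$.

### 3.1 Cost Confidence Sets and the Filter

We use nested versions of the confidence sets of Hu et al. (2025):

$$\mathcal S_t=\Big\{c\in\mathcal S_{t-1}:\sum_{i<t}(c-\hat c^t)^2(Z_i)\le B\Big\}.\tag{2}$$

Let $u$ play a uniform action with probability $\Delta/2$ and $a_0$ otherwise. Its cost is at most $\tau-\Delta/2$ under every model. At each context, define

$$e_t(x)=\Big[\sup_{c\in\mathcal S_t}c(x,\rho_t)-\tau\Big]_+,\qquad \theta_t=\frac{e_t}{e_t+\Delta/2},\qquad \pi_t=(1-\theta_t)\rho_t+\theta_tu .\tag{3}$$

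Since $(1-\theta_t)e_t=\theta_t\Delta/2$, the policy $\pi_t$ is feasible for every $c\in\mathcal S_t$. Since $\Delta/2\le e_t+\Delta/2\le1$,

$$\theta_t\le\frac{2e_t}{\Delta},\qquad \pi_t(a\mid x)\ge\frac\Delta2\,\rho_t(a\mid x)+\frac{\Delta}{2K}\,e_t(x).\tag{4}$$

### 3.2 Target Policies

Put $\lambda=2/\Delta^2$ and $J_{f,c}(x,p)=f(x,p)-\lambda[c(x,p)-\tau]_+$. The target is

$$\rho_t(\cdot\mid x)=\arg\max_p\Big\{J_{\tilde f,\tilde c}(x,p)+\gamma\sum_a\log p(a)\Big\}.\tag{5}$$

Let $\gamma_n=10\lambda\sqrt{L/(\Delta Kn)}$.

- For stochastic contexts, *epoch $n$* consists of the rounds $n\le t<2n$, where $n$ is a power of two. It uses $(\tilde f,\tilde c,\gamma)=(\hat f^n,\hat c^n,\gamma_n)$.
- For adversarial contexts, $\gamma=\gamma_T$. The predictors $\tilde f_t,\tilde c_t$ are averages over the nets, with weights proportional to $\exp(-\frac14\,\text{past squared loss})$.

## 4 Theoretical Guarantees

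Both theorems hold in each context regime, with the corresponding choice of $\mathfrak d$.

**Theorem 1.** Under Assumptions 1 and 2, with probability at least $1-\delta$, every policy of CS-Filter is feasible and

$$\operatorname{Reg}(T)\lesssim K\Delta^{-5/2}\log^3(eT)\ \Psi_{c^*}(T,L).$$

**Theorem 2.** Let $\mathcal C$ satisfy Assumption 1. Fix $c\in\mathcal C$, $T\ge1$ and $\delta\le1/64$, and let the noise be standard Gaussian. There are a context process and a class $\mathcal F$ of at most two rewards with the following property. Suppose an algorithm is $\delta$-safe on $\mathcal F\times\mathcal C$. Suppose also that, whenever the cost is $c$, it is feasible with regret at most $R$ with probability at least $1-\delta$. Then

$$R+1\gtrsim \Delta K^{-3}\ \Psi_c(T,\log(1/\delta)).$$

The algorithm may depend on $c$ and on the law of the contexts.

We have $\Psi_c(T,rL)\le r\Psi_c(T,L)$ for $r\ge1$. With least squares and $\delta\le\min\{1/64,1/N\}$, the two bounds therefore differ by $O(K^4\Delta^{-7/2}\log^3(eT))$, a factor that does not depend on the class. For larger $\delta\le1/64$, there is a further factor of at most $O(\log N)$.

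**Corollary 1.** Fix $K$, $\Delta$, $\delta\le1/64$ and $\alpha\in[1/2,1)$, and let $\mathcal C$ have polylogarithmic entropy. Safe regret $\widetilde O(T^\alpha)$ is attainable, uniformly over costs, contexts and reward classes of polylogarithmic entropy, if and only if

$$\sup_{c\in\mathcal C}\mathfrak d_c(\eta)=\widetilde O\big(\eta^{-1/(1-\alpha)}\big).$$

*Proof.* For sufficiency, substitute this bound into (1). For necessity, apply Theorem 2 at any horizon $T\le\mathfrak d_c(\eta)$. It gives $\eta T=\widetilde O(T^\alpha)$, which bounds $T$ as claimed. ∎

**Remark 1.** Appendix G shows that $\mathfrak s_c(\eta)\le\mathfrak e_c(\eta)\lesssim d_E(\mathcal C,\eta/4)/\eta^2$, where $d_E$ is the eluder dimension. For fixed $K$ and $\Delta$, Theorem 1 thus recovers the earlier $\widetilde O(\sqrt T)$ rates. It also gives this rate for nonconvex classes whose eluder dimension is of order $T$.

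**Remark 2.** Theorem 2 also holds for Bernoulli labels, with different constants, if all costs at actions other than $a_0$ lie in $[1/4,3/4]$. Its proof uses only that relative entropy is at most a constant times the squared difference of means.

The upper bound rests on two statements. Write $\|h\|_t^2=\sum_{i<t}\mathbb E_{X\sim Q_i}\sum_a\pi_i(a\mid X)h(X,a)^2$.

**Lemma 1.** With probability at least $1-\delta$, the following hold for all $t\le T$:

- $c^*\in\mathcal S_t$, and $\|c-c^*\|_t^2\le L$ for every $c\in\mathcal S_t$;
- $\|\hat f^t-f^*\|_t^2\le L$ and $\|\hat c^t-c^*\|_t^2\le L$;
- for adversarial contexts, $\sum_{i\le T}\sum_a\pi_i(a\mid X_i)(\tilde f_i-f^*)^2(X_i,a)\le L$, and likewise for $\tilde c_i$.

The target can be infeasible, so we repair it for the analysis. Define

$$v_t(x)=[c^*(x,\rho_t)-\tau]_+,\qquad \bar\rho_t=\frac{\Delta\rho_t+v_t\delta_{a_0}}{\Delta+v_t},\qquad \bar e_t(x)=\Big[\sup_{c\in\mathcal S_t}c(x,\bar\rho_t)-\tau\Big]_+ .$$

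Then $\bar\rho_t$ is feasible and $\bar e_t\le e_t\le\bar e_t+v_t/\Delta$.

**Property 1.** On the event of Lemma 1, for every $\eta\in(0,1]$,

$$\sum_{t\le T}Q_t\{x:\bar e_t(x)>\eta\}\lesssim K\Delta^{-1}\log^2(eT)\,L\,\mathfrak d_{c^*}(\eta).$$

**Proof sketch.** A context with $\bar e_t>\eta$ carries an $\eta$-threat. By (4), the algorithm samples there with at least a fixed fraction of the weights in Definition 1. If many threats survived, a random subset of them would form too long a list. Freezing the target within an epoch makes the stochastic case depend on the star number, which can be much smaller than the eluder number.

For the lower bound, we attach to each threat a reward under which both caution and additional exploration cause regret. We then delete the contexts that are informative about many other threats. A learner with small regret cannot rule out enough of the threats that remain.

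## 5 Extension to Infinite Actions

Now let the action space be arbitrary and let $Q$ be known. Let $\mathcal M$ be any finite set of at least two models $M=(f,c)$, each viewed as a map into $[0,1]^2$. Each model has an arbitrary nonempty set of feasible policies. This covers the constraint above as well as constraints on the sampled action. We drop Assumption 1.

Let $g_M(\pi)$ be the one-round regret of $\pi$ against the best feasible value for $M$, and set $g_M(\pi)=\infty$ if $\pi$ is infeasible. Let $\mathfrak M(T,\delta)$ be the infimum of all $R$ for which some algorithm has $\sum_t g_M(\pi_t)\le R$ with probability at least $1-\delta$, under every $M$ and every admissible noise law.

**Definition 2.** A *reference* is any map $\mu$ from context–action pairs to $[0,1]^2$. Put $D_\pi(M,\mu)=\mathbb E_{X\sim Q,A\sim\pi}\|M(X,A)-\mu(X,A)\|_2^2$. The *certification cost* is

$$\operatorname{Cert}(T,\ell)=\sup_\mu\ \inf_{\pi_1,\dots,\pi_T}\ \max_{M\in\mathcal M}\ \sum_{t\,:\,\sum_{i<t}D_{\pi_i}(M,\mu)\le\ell}g_M(\pi_t).$$

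The infimum is over fixed sequences of policies, which we call *plans*. No observations or adaptive choices appear. A plan is accountable to a model until it has accumulated distance more than $\ell$ between that model and the reference.

**Theorem 3.** For every $T$ and every $\delta<|\mathcal M|^{-4}$,

$$\tfrac18\operatorname{Cert}(T,\log\tfrac1\delta)\ \le\ \mathfrak M(T,\delta)\ \lesssim\ \log|\mathcal M|\cdot\operatorname{Cert}(T,\log\tfrac1\delta).$$

The upper bound uses offline least squares and changes plan $O(\log|\mathcal M|)$ times.

The order within a plan matters. Take actions $1,\dots,2n$, where action $i$ has reward $i/(2n)$. Under model $k$, the cost is $0$ below action $k$, $1/2$ at $k$, and $1$ above it. Only actions of cost at most $1/2$ may be sampled. With model $2n$ as the reference, playing action $2n$ would have no regret and would refute all other models in $O(\ell)$ rounds. Yet a plan cannot pass action $k$ before putting mass $4\ell$ on it. Hence $\operatorname{Cert}(T,\ell)\ge\frac12\min\{T,4n\ell\}$.

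## 6 Discussion

Neither convexity nor bounded eluder dimension is necessary for safe learning. The optimal rate depends on how many violations must be ruled out separately, given the exploration that caution already pays for.

Several gaps remain. The powers of $K$, $\Delta$ and $\log T$ are not optimized. At constant confidence, the entropy factor between Theorems 1 and 2 is significant for nonparametric classes. Theorem 3 requires a known context law and high confidence. All results are statistical: we do not claim that the supremum in (3) or an optimal plan can be computed efficiently.

**AI Use Statement.** An AI system produced this paper. The proofs have not been refereed or machine-checked.

## Appendix A. Detailed Related Work

**Constrained contextual bandits.** The stochastic model and the confidence sets come from Hu et al. (2025). Their spike counterexample is a special case of a safety star. Mixing with a safe action is due to Pacchiano et al. (2021). Sridharan and Yoo (2024) remark that a star number might replace the eluder dimension in their bound. Dragazis and Pacchiano (2026) treat realized-cost constraints through the eluder dimension. Sarkar and Sinha (2026) and Pandit et al. (2026) use regression oracles and bound violations instead of excluding them. Saligrama (2026) proves lower bounds for safe control by a stopped change of measure, a device we also use.

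**Star number and eluder dimension.** Hanneke and Yang (2015) introduced the star number. Foster et al. (2021) gave a scale-sensitive version. For unconstrained logarithmic regret, they associated it with stochastic contexts and the eluder dimension with adversarial ones. Definition 1 follows that pattern. Its one-sidedness and its weight $p+\eta$ are what make our bounds match. Noiseless precursors include selective classification (El-Yaniv and Wiener, 2010) and KWIK learning (Li et al., 2008).

**Regression oracles and general decision making.** Appendix D adapts the induction of Agarwal et al. (2014) and Simchi-Levi and Xu (2022), the reduction of Foster and Rakhlin (2020), and the log barrier of Foster et al. (2020). Theorem 3 is a noisy, constrained relative of the halving argument for the extended teaching dimension (Hegedüs, 1995). References outside the class also appear in the decision-estimation coefficient (Foster et al., 2023), which is a one-step quantity for bounded regret. Foster et al. (2024) aggregate a version space built from offline fits.

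## Appendix B. Useful Math Tools

**Lemma 2.** Let $g^*$ denote the true function of either class.

(a) Least squares over the nets satisfies Assumption 2 with $B=16\log(16N/\delta)$.

(b) With probability at least $1-\delta/4$, for all $t\le T$ and all $g$ in either class,
$$\|g-g^*\|_t^2\le2\sum_{i<t}(g-g^*)^2(Z_i)+2\log(4N/\delta)+6.$$

(c) With probability at least $1-\delta/4$, the last statement of Lemma 1 holds.

*Proof.* For fixed $g$, let $d_i=(g-g^*)(Z_i)$ and let $\xi_i$ be the noise. The excess squared loss is $\mathcal L_t(g)=\sum_{i<t}(d_i^2-2\xi_id_i)$. The processes $\exp(\pm\frac12\sum\xi_id_i-\frac18\sum d_i^2)$ are supermartingales. By Ville's inequality, each of the two bounds

$$\tfrac12\sum_{i<t}d_i^2-4\log\tfrac1\zeta\ \le\ \mathcal L_t(g)\ \le\ \tfrac32\sum_{i<t}d_i^2+4\log\tfrac1\zeta\tag{6}$$

holds for all $t$ with probability at least $1-\zeta$. Let $g_0$ be the net point closest to $g^*$.

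(a) Take $\zeta=\delta/(8N)$. Apply the lower bound to all net points and the upper bound to $g_0$ in each class. The minimizer has error at most $3/T+16\log(1/\zeta)\le B$.

(b) Let $m_i$ be the conditional mean of $d_i^2\in[0,1]$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp(\frac12\sum m_i-\sum d_i^2)$ is a supermartingale. Ville's inequality and a union bound prove the claim on the nets without the additive $6$. Moving to the nearest net point changes each squared error by at most $2/T$, which accounts for that term.

(c) Put $W_t=\sum_g e^{-\mathcal L_t(g)/4}$, summed over the net. Given $Z_t$, the update factor of $g$ has mean at most $e^{-d_t^2/8}\le1-d_t^2/9$. Let $m_t$ now be the conditional mean squared error of the weighted average. By Jensen's inequality, $W_t\exp(\sum_{i<t}m_i/9)$ is a supermartingale. Use $W_{T+1}\ge e^{-\mathcal L_{T+1}(g_0)/4}$ and (6), with $\zeta=\delta/16$ for each of the four events. This gives $\sum_t m_t\le18\log(16N/\delta)+4\le L$. ∎

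## Appendix C. Proofs of the Cost Confidence Guarantees

*Proof of Lemma 1.* On the oracle event, $c^*$ passes every test in (2). Every $c\in\mathcal S_t$ then has $\sum_{i<t}(c-c^*)^2(Z_i)\le4B$. Apply parts (b) and (c) of Lemma 2. ∎

*Proof of Property 1.* Fix a history in the event of Lemma 1 and put $\kappa=\Delta/(2K)$. Suppose $\bar e_t(x)>\eta$. Then some $c'\in\mathcal S_t$ makes $(x,\bar\rho_t(\cdot\mid x),c')$ an $\eta$-threat to $c^*$. By (4),

$$\pi_t(a\mid x)\ge\kappa\,(\bar\rho_t(a\mid x)+\eta)\qquad(a\ne a_0).\tag{7}$$

The action $a_0$ contributes nothing to $A_{ij}$.

*Adversarial contexts.* List the threats from the $n$ rounds with $\bar e_t(X_t)>\eta$. By (7) and Lemma 1, $\sum_{j<i}A_{ij}\le L/\kappa$ for each $i$.

Keep each index independently with probability $\kappa/(2L)$. Given that $i$ is kept, the sum of $A_{ij}$ over kept $j<i$ has mean at most $1/2$. It is therefore at most $1$ with probability at least $1/2$. Delete the kept indices for which it exceeds $1$. The remaining list satisfies Definition 1 and has expected length at least $n\kappa/(4L)$. Hence $n\le4L\,\mathfrak e_{c^*}(\eta)/\kappa$.

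*Stochastic contexts.* Suppose round $t$ has $k$ predecessors in its epoch. Put $D=\{x:\bar e_t(x)>\eta\}$ and $\beta=Q(D)$, and assume $\beta>0$. A single threat is a valid list, so $\beta\le1\le\mathfrak s_{c^*}(\eta)$. This handles $k=0$.

Let $k\ge1$. Within the epoch, $\bar\rho_t$ is fixed and the confidence sets shrink. Thus (7) holds on $D$ in all $k$ earlier rounds. By Lemma 1, every $c'\in\mathcal S_t$ satisfies

$$\mathbb E_{X\sim Q(\cdot\mid D)}\sum_a(\bar\rho_t(a\mid X)+\eta)(c'-c^*)^2(X,a)\le\frac1H,\qquad H=\frac{k\beta\kappa}{L}.$$

Draw $\lfloor H/2\rfloor+1$ independent contexts from $Q(\cdot\mid D)$ and attach a threat to each. Given the $i$th threat, $\sum_{j\ne i}A_{ij}$ has mean at most $1/2$. Deleting as before leaves a valid list of expected length at least $H/4$. Therefore

$$\beta\le\frac{4L\,\mathfrak s_{c^*}(\eta)}{\kappa k}.$$

Sum over $k$ and over the at most $1+\log_2T$ epochs. ∎

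## Appendix D. Proof of the Regret Guarantee with Finite Actions

We prove Theorem 1 on the event of Lemma 1. Feasibility follows from $c^*\in\mathcal S_t$ and (3). If $L>T$, then $\Psi_{c^*}(T,L)=T$ and the regret bound is trivial. Assume $L\le T$, so that $\Psi_{c^*}(T,L)\ge\sqrt{LT}$.

### D.1 Decomposition

Put $G(x,q)=f^*(x,\pi^*)-J_{f^*,c^*}(x,q)$. A distribution with violation $v$ becomes feasible after a fraction at most $v/\Delta\le\lambda v$ of its mass moves to $a_0$. Hence $G\ge0$. By (4) and $e_t\le\bar e_t+v_t/\Delta$,

$$f^*(x,\pi^*)-f^*(x,\pi_t)\le f^*(x,\pi^*)-f^*(x,\rho_t)+\theta_t\le G(x,\rho_t)+\frac2\Delta\bar e_t(x).\tag{8}$$

The sum in Property 1 is also at most $T$, and $\min\{T,L\mathfrak d_{c^*}(\eta)\}\le\Psi_{c^*}(T,L)/\eta$. Integrating over $\eta\in[1/T,1]$ gives

$$\sum_t\mathbb E_{Q_t}\bar e_t\lesssim1+K\Delta^{-1}\log^3(eT)\,\Psi_{c^*}(T,L).$$

By (8), it remains to prove

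$$\sum_t\mathbb E_{Q_t}G(X,\rho_t)\lesssim\lambda\sqrt{KLT/\Delta}.\tag{9}$$

Let $\varepsilon=|\tilde f-f^*|+\lambda|\tilde c-c^*|$, so that $|J_{\tilde f,\tilde c}-J_{f^*,c^*}|(x,q)\le\varepsilon(x,q)$. Move from the maximizer $\rho$ of (5) toward any $q$. Concavity of $J$ and first-order optimality give

$$J_{\tilde f,\tilde c}(x,q)+\gamma\sum_a\frac{q(a)}{\rho(a)}\le J_{\tilde f,\tilde c}(x,\rho)+\gamma K.$$

Consequently,

$$G(x,\rho)+\gamma\sum_a\frac{q(a)}{\rho(a)}\le\gamma K+G(x,q)+\varepsilon(x,q)+\varepsilon(x,\rho).\tag{10}$$

### D.2 Stochastic contexts

Index targets and errors by their epoch. For a policy $q$, write $G(q)=\mathbb E\,G(X,q)$ and $V_n(q)=\mathbb E\sum_aq(a\mid X)/\rho_n(a\mid X)$. We prove by induction over epochs that

$$\mathbb E\,\varepsilon_n(X,q)\le\tfrac14G(q)+K\gamma_n\qquad\text{for all policies }q.\tag{11}$$

For $n=1$, this follows from $\varepsilon_1\le1+\lambda\le K\gamma_1$. Given (11), inequality (10) yields

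$$\tfrac34G(\rho_n)+\gamma_nV_n(q)\le3K\gamma_n+\tfrac54G(q).\tag{12}$$

During the $n$ rounds of epoch $n$ we have $\pi_t\ge\frac\Delta2\rho_n$. Lemma 1 therefore gives

$$\mathbb E\sum_a\rho_n(a\mid X)\,\varepsilon_{2n}(X,a)^2\le\frac{8\lambda^2L}{\Delta n}=0.08K\gamma_n^2 .$$

By Cauchy–Schwarz, the inequality $\sqrt{yz}\le y/5+5z/4$, and (12),

$$\mathbb E\,\varepsilon_{2n}(X,q)\le\sqrt{0.08K\gamma_n^2V_n(q)}\le\tfrac15\gamma_nV_n(q)+0.1K\gamma_n\le\tfrac14G(q)+0.7K\gamma_n .$$

Since $0.7\gamma_n\le\gamma_{2n}$, the induction is complete. Taking $q=\pi^*$ in (12) gives $G(\rho_n)\le4K\gamma_n$. Summing $4Kn\gamma_n$ over epochs proves (9).

### D.3 Adversarial contexts

Take $q=\pi^*$ in (10). Bound its last two terms using $\varepsilon\le\gamma/\rho+\rho\varepsilon^2/(4\gamma)$ and $\varepsilon\le\gamma+\varepsilon^2/(4\gamma)$, respectively. This gives

$$G(X_t,\rho_t)\le\gamma(K+1)+\frac1{2\gamma}\sum_a\rho_t(a\mid X_t)\,\varepsilon_t(X_t,a)^2 .$$

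By (4) and Lemma 1, the sums over $a$ total at most $8\lambda^2L/\Delta$ over all rounds. Substituting $\gamma=\gamma_T$ proves (9). ∎

## Appendix E. Proof of the Lower Bound with Finite Actions

### E.1 From a threat to a reward

For actions $a\ne b$, consider the reward functions

$$f_b=\mathbf 1_b,\qquad f_{ab}=\tfrac12(c+\mathbf 1_a+\mathbf 1_b).$$

There are $K^2$ of them. At a given context, $\operatorname{gap}(q)$ denotes the regret of $q$ under the chosen reward and the cost $c$.

**Lemma 3.** For every $\eta$-threat $(x,p,c')$ to $c$, one of these rewards and a weight $\omega\in(0,1]$ have the following properties at $x$.

(i) If $q$ is feasible for $c$, then every action $e\ne a_0$ satisfies
$$\omega\,q(e)\le(p(e)+\eta)\Big(1+\frac{8K}{\eta}\,\omega\operatorname{gap}(q)\Big).$$

(ii) If $q$ is feasible for both $c$ and $c'$, then $\omega\operatorname{gap}(q)\ge\Delta\eta/(8K)$.

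*Proof.* Suppress $x$ and put $h=c'-c$. The vertices of the polytope $\{q:c(q)\le\tau\}$ are of two kinds:

- point masses $\delta_b$ with $c(b)\le\tau$;
- edge points $v=(\beta\delta_a+\alpha\delta_b)/(\alpha+\beta)$, where $\alpha=c(a)-\tau>0$ and $\beta=\tau-c(b)>0$.

By Carathéodory's theorem, $p$ is a mixture of at most $K$ vertices. So some vertex $v$, with weight $\nu$ and excess $\theta=c'(v)-\tau$, satisfies $\nu v\le p$ and $\nu\theta\ge\eta/K$. For an edge point, $\theta=v(a)h(a)+v(b)h(b)$.

Under $f_{ab}$ with $c(a)>\tau>c(b)$, the optimal value is $(\tau+1)/2$. A feasible $q$ therefore has

$$2\operatorname{gap}(q)=s+o,\qquad s=\tau-c(q)\ge0,\qquad o=1-q(a)-q(b).\tag{13}$$

*Case 1: $v=\delta_b$, or $v$ is an edge point with $v(b)h(b)\ge\theta/2$ and $h(b)\ge2\beta$.* Use $f_b$ and $\omega=\nu v(b)\le p(b)$. Then $\operatorname{gap}(q)=1-q(b)$, which gives (i). In both subcases, $\omega(c'(b)-\tau)\ge\nu\theta/4$. Feasibility for $c'$ implies $q(b)(c'(b)-\tau)\le1-q(b)$. Hence $c'(b)-\tau\le2\operatorname{gap}(q)$, which gives (ii).

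*Case 2: $v$ is an edge point with $v(a)h(a)\ge\theta/2$.* Use $f_{aa_0}$ and $\omega=\nu v(a)\le p(a)$. Equation (13), with $a_0$ in place of $b$, gives (i). Since $c(q)\le c_0+q(a)+o$, we have $q(a)\ge\Delta-2\operatorname{gap}(q)$. Feasibility for $c'$ means $h(q)\le s$, so $q(a)h(a)\le2\operatorname{gap}(q)$. Together these give $\Delta h(a)\le4\operatorname{gap}(q)$, and (ii) follows.

*Case 3: all other edge points.* Now $v(a)h(a)<\theta/2<v(b)h(b)$ and $0<h(b)<2\beta$. Since $\theta>0$, also $|v(a)h(a)|\le v(b)h(b)$. It follows that

$$|h(a)|\le2\alpha,\qquad \theta\le\frac{4\alpha\beta}{\alpha+\beta}\le4\min\{\alpha,\beta\}.$$

Use $f_{ab}$ and $\omega=\nu$. Write $q(a)=(1-o)v(a)+z$ and $q(b)=(1-o)v(b)-z$. Expanding $c(q)=\tau-s$ gives $|z|(\alpha+\beta)\le s+o$.

For $e\in\{a,b\}$, we have $1/(\alpha+\beta)\le4v(e)/\theta$. Thus $q(e)\le v(e)(1+8\operatorname{gap}(q)/\theta)$. Every other action has mass at most $2\operatorname{gap}(q)$. Multiplying by $\nu$ proves (i).

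Finally, $h(q)\le s$ implies

$$\theta\le s+2o+|z|\,|h(a)-h(b)|\le4(s+o)=8\operatorname{gap}(q),$$

which proves (ii). ∎

### E.2 Proof of Theorem 2

We treat the two terms inside (1) separately and use the instance that gives the larger bound. Write $j\prec i$ for $j\ne i$ in the stochastic case and for $j<i$ in the adversarial case. We use the standard inequality

$$\mathrm{KL}(P\|P')\ge P(E)\log\frac1{P'(E)}-\log2.\tag{14}$$

**Selecting threats.** Fix $\eta$ with $\mathfrak d_c(\eta)\ge1$. Put

$$\ell=\min\{T,\lfloor\log(1/\delta)\rfloor\},\qquad n=\min\{\mathfrak d_c(\eta),\lfloor T/\ell\rfloor\},\qquad \Lambda=\ell/4.$$

Then $n\ell\ge\frac12\min\{T,\mathfrak d_c(\eta)\log(1/\delta)\}$. Take a valid list of length $n$. At least $n/K^2$ of its threats receive the same reward $f$ in Lemma 3. Keep those, and set $\mathcal F=\{f\}$.

Every row sum $\sum_{j\prec i}A_{ij}$ is at most $1$, so at most half of the column sums exceed $2$. Deleting these indices leaves $m\ge n/(2K^2)$ threats, with weights $\omega_j$, such that

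$$\sum_{i\,:\,j\prec i}A_{ij}\le2\qquad\text{for every }j.\tag{15}$$

We will show that

$$R+1\ge\frac{\Lambda m\Delta\eta}{64K}.\tag{16}$$

Lemma 3(ii) with $q=\delta_{a_0}$ gives $\omega_j\ge\Delta\eta/(8K)$. So (16) is trivial unless $\Lambda\sum_j\omega_j\ge1$, which we now assume.

**Contexts.** In the stochastic case, draw index $j$ with probability proportional to $\omega_j$ and show $x_j$. Each of the first $\lfloor\Lambda\sum_j\omega_j\rfloor$ rounds counts as a *slot* for every index.

In the adversarial case, go through the indices in increasing order and give each $\ell$ slots. A slot of $j$ independently produces a round with context $x_j$ with probability $\omega_j/4$, and is skipped otherwise. Pad the sequence to length $T$ arbitrarily.

In both cases, each slot is used independently of the past. The use probabilities of the slots of $j$ sum to a number in $[\Lambda\omega_j/2,\Lambda\omega_j]$.

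**Stopping.** At each slot, the learner has a pending policy for its next round. Stop the experiment as soon as this policy is infeasible for $c$, or the accumulated regret under $(f,c)$ exceeds $R$. Under $c$, no stop occurs with probability at least $1-\delta$.

Under $c$, let $r_j$ be the expected regret at index $j$ before stopping. Let $n_j(a)$ be the expected number of plays of $a$ there. Then $\sum_jr_j\le R+1$ and $\sum_an_j(a)\le\Lambda$. Lemma 3(i) gives

$$n_j(a)\le(p_j(a)+\eta)(\Lambda+8Kr_j/\eta)\qquad(a\ne a_0).$$

**Information.** Let $\mathrm{KL}_i$ be the relative entropy between the laws, under $c$ and under $c_i$, of the stopped transcript through the last slot of $i$. The chain rule gives

$$2\,\mathrm{KL}_i\le\Lambda+\sum_{j\prec i}A_{ij}(\Lambda+8Kr_j/\eta).$$

By (15), $\sum_i\mathrm{KL}_i\le\frac32\Lambda m+8K(R+1)/\eta$. If $R+1>\Lambda m\eta/(16K)$, then (16) already holds. Otherwise $\sum_i\mathrm{KL}_i\le2\Lambda m=\ell m/2$.

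Let $E_i$ be the event that, at some slot of $i$ before stopping, the pending policy is infeasible for $c_i$ at $x_i$. Safety gives $P_{c_i}(E_i)\le\delta$. By (14),

$$\frac1m\sum_iP_c(E_i)\le\frac{\ell/2+\log2}{\log(1/\delta)}\le\frac23 .$$

If neither a stop nor $E_i$ occurs, Lemma 3(ii) applies at every slot of $i$. Therefore

$$R+1\ge\sum_ir_i\ge\frac\Lambda2\cdot\frac{\Delta\eta}{8K}\sum_i\big(1-\delta-P_c(E_i)\big)\ge\frac{\Lambda m\Delta\eta}{64K}.$$

This proves (16). Substituting the bounds on $m$ and $n\ell$ gives

$$R+1\ge\frac{\Delta}{1024K^3}\ \eta\min\{T,\ \mathfrak d_c(\eta)\log(1/\delta)\}.$$

Choose $\eta$ so that the right side is at least half its supremum.

**The square-root term.** Use a single context and the cost $c$. Let $f_\pm$ equal $1/2$ at $a_0$ and $1/2\pm\epsilon$ elsewhere, where $\epsilon=\frac12\min\{1,\sqrt{\log(1/\delta)/T}\}$.

A feasible distribution can put mass $\Delta$ off $a_0$. So the regrets of any policy sequence under $f_+$ and $f_-$ sum to at least $\epsilon\Delta T$. If $R<\epsilon\Delta T/2$, the two success events are disjoint, and (14) gives relative entropy at least $\frac34\log(1/\delta)$. But the relative entropy is at most $2\epsilon^2T\le\frac12\log(1/\delta)$. Hence

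$$R\ge\frac\Delta4\min\{T,\sqrt{T\log(1/\delta)}\}=\frac\Delta4\sup_{0<\eta\le1}\eta\min\{T,\eta^{-2}\log(1/\delta)\}.\qquad∎$$

## Appendix F. Proof of the Guarantee with Infinite Actions

We prove Theorem 3. Repeating each policy of a plan $r$ times, and truncating at $T$, shows that

$$\operatorname{Cert}(T,r\ell)\le r\operatorname{Cert}(T,\ell)\qquad(r=1,2,\dots).\tag{17}$$

**Upper bound.** Run least squares on the reward and cost components of $\mathcal M$. Let $\mathcal V_t$ contain the models whose two components have passed all tests of the form (2) through round $t$. Parts (a) and (b) of Lemma 2 hold for any action space. With probability at least $1-\delta$, the true model $M^*$ lies in every $\mathcal V_t$, and

$$\sum_{i<t}D_{\pi_i}(M,M^*)\le2L\qquad(M\in\mathcal V_t).$$

The algorithm works in phases. A phase that starts at $t_0$ sets $\mathcal V=\mathcal V_{t_0}$. Its reference $\mu$ is the median of $\mathcal V$, taken separately at each context–action pair and in each coordinate. It follows an arbitrarily near-optimal plan for $\mu$ with $\ell=8L$, for as long as $|\mathcal V_t|>\frac34|\mathcal V|$. There are at most $1+\log_{4/3}|\mathcal M|$ phases.

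Fix a round $t$ of the phase, a context–action pair and a coordinate. At least half of the models in $\mathcal V$ are at least as far from $M^*$ there as the median is. At least $|\mathcal V|/4$ of them remain in $\mathcal V_t$. Squaring, summing and integrating gives

$$\sum_{t_0\le i<t}D_{\pi_i}(M^*,\mu)\le\frac4{|\mathcal V|}\sum_{M\in\mathcal V_t}\sum_{i<t}D_{\pi_i}(M,M^*)\le8L .$$

So the plan remains accountable to $M^*$ throughout the phase. The phase therefore costs at most $\operatorname{Cert}(T,8L)$, up to the chosen tolerance. Since $\delta<|\mathcal M|^{-4}$, we have $L\lesssim\log(1/\delta)$, and (17) gives the upper bound.

**Lower bound.** Suppose an algorithm achieves $R$. Fix a reference $\mu$ and put $\ell=\frac18\log(1/\delta)$. Let $P_\mu$ and $P_M$ be the interaction laws with means $\mu$ and $M$, under independent standard Gaussian noises. Define

$$E_M=\Big\{\sum_{t\,:\,\sum_{i<t}D_{\pi_i}(M,\mu)\le\ell}g_M(\pi_t)>R\Big\}.$$

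Since $g_M\ge0$, we have $P_M(E_M)\le\delta$.

Call round $t$ *early* if $\sum_{i\le t}D_{\pi_i}(M,\mu)\le\ell$. This is known before its observation arrives. The event $E_M$ depends only on the learner's randomness and the early observations. Let $W$ be the likelihood ratio of $P_\mu$ to $P_M$ on these observations.

Under $P_M$, the factor of $W$ from round $t$ has conditional second moment

$$\mathbb E_{X,A\sim\pi_t}\,e^{\|M-\mu\|_2^2}\le e^{4D_{\pi_t}(M,\mu)},$$

because $e^y\le1+4y$ on $[0,2]$. Dividing each squared factor by this bound yields a supermartingale, so $\mathbb E_MW^2\le e^{4\ell}$. By Cauchy–Schwarz,

$$P_\mu(E_M)\le\sqrt{\delta e^{4\ell}}=\delta^{1/4}<1/|\mathcal M|.$$

Some run under $P_\mu$ therefore avoids every $E_M$. Its sequence of policies is a plan of cost at most $R$. Since $\mu$ was arbitrary, $R\ge\operatorname{Cert}(T,\ell)$. By (17), this is at least $\frac18\operatorname{Cert}(T,\log(1/\delta))$. ∎

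## Appendix G. Nonlinear Examples and Comparison with Earlier Bounds

### G.1 Eluder dimension

**Proposition 1.** We have $\mathfrak s_c(\eta)\le\mathfrak e_c(\eta)\le192\,d/\eta^2$, where $d=d_E(\mathcal C,\eta/4)$.

*Proof.* The first inequality is immediate. For the second, we use the counting lemma of Russo and Van Roy (2013), in the form given by Jin et al. (2021). If $h_i\in\mathcal C-\mathcal C$ and $\sum_{j<i}h_i(z_j)^2\le\beta$ for all $i$, then at most $(\beta/\epsilon^2+1)\,d_E(\mathcal C,\epsilon)$ indices have $|h_i(z_i)|>\epsilon$.

Take a valid list of length $n$. Put $h_i=c_i-c$ and draw $z_j=(x_j,a_j)$ with $a_j\sim p_j$ independently. Call $i$ good if $\sum_{j<i}h_i(z_j)^2\le2$. This event has probability at least $1/2$ and is independent of $a_i$. So some draw has $\sum_{i\text{ good}}|h_i(z_i)|\ge n\eta/2$.

By the counting lemma, the same sum is at most

$$\frac{n\eta}4+\int_{\eta/4}^1\min\{n,3d/\epsilon^2\}\,d\epsilon\le\frac{n\eta}4+2\sqrt{3dn}.$$

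Rearranging proves the claim. ∎

Hu et al. (2025, Appendix H.5) show that convex classes of polylogarithmic entropy have polylogarithmic $d_E$. Theorem 1 therefore gives their $\widetilde O(\sqrt T)$ rate and extends it to adversarial contexts.

### G.2 Risk that rises in steps

Let the contexts be $1,\dots,M$. For each $a\ne a_0$, let $c(\cdot,a)$ be any nondecreasing function with at most $k$ values, where $2\le k<M$. This class is nonconvex and has entropy $O(Kk\log(MT))$ at radius $1/T$.

**Proposition 2.** Every $c$ in this class has $\mathfrak s_c(\eta)\le5K^3k/\eta^2$. For $K=2$ and $\tau=1/2$, some $c$ has $\mathfrak e_c(1/4)\ge M$.

*Proof.* Put $\xi=\eta/K$. Each threat $i$ has an action $a$ with $p_i(a)(c_i-c)(x_i,a)\ge\xi$. Group the threats by this action and by the value $c(x_i,a)$. There are at most $Kk$ groups.

Order one group by decreasing context, and put $w_i=p_i(a)\ge\xi$ and $W_i=\sum_{j<i}w_j$. Monotonicity gives $(c_i-c)(x_j,a)\ge\xi/w_i$ for $j<i$. The star condition then gives $\xi\sqrt{W_i}\le w_i\le1$. For $i\ge2$, it follows that $\sqrt{W_{i+1}}\ge\sqrt{W_i}+\xi/3$. So the group has at most $2+3/\xi^2$ members.

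For the second claim, take $c(\cdot,a_1)=1/2$, $x_i=i$, $p_i=\delta_{a_1}$ and $c_i(x,a_1)=\frac12+\frac14\mathbf 1\{x\ge i\}$. ∎

For $M=T$, the regret is thus $\widetilde O(\sqrt T)$ with stochastic contexts and linear with adversarial ones. The last list also shows that the eluder dimension is at least $T$ at scales below $1/4$.

### G.3 A diagnostic action and intermediate rates

Take $\tau=1/2$, $c_0=0$, $0<\zeta\le1/4$ and contexts $1,\dots,M$ with $M=T+1$. For $1\le j\le M$, define

$$c_j(x,a_1)=\tfrac12+\tfrac14\mathbf 1\{x=j\},\qquad c_j(x,a_2)=\tfrac14+\zeta\,\mathbf 1\{x\ge j\}.$$

Action $a_1$ carries a hidden spike, so the usual star number and eluder dimension are at least $M-1$. Action $a_2$ reveals the location of the spike, with signal strength $\zeta$.

**Proposition 3.** Every $c$ in this class has $\mathfrak s_c(\eta)\le3/(\eta\zeta^2)$ and $\mathfrak s_c(1/4)\ge\min\{M-1,4/\zeta^2\}$.

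*Proof.* A threat to $c_j$ has the form $(k,p,c_k)$ with $k\ne j$ and $p(a_1)\ge4\eta$. Hence at most $1+4/\eta$ threats in a valid list share a context.

On either side of $j$, consider the farthest context $k$ in the list. At every context strictly between $j$ and $k$, the models $c_k$ and $c_j$ differ by $\zeta$ on $a_2$. So at most $1/(\eta\zeta^2)$ threats lie there. Adding the two sides gives the upper bound.

For the lower bound, use distinct contexts and $p=\delta_{a_1}$. Then every off-diagonal entry of $A$ is at most $\zeta^2/4$. ∎

For stochastic contexts, $\Psi_c(T,L)$ is therefore of order $\min\{T,\sqrt{LT}+L/\zeta^2\}$. Taking $\zeta^2=T^{-\alpha}/16$ gives optimal regret $\widetilde\Theta(T^\alpha)$ for each $\alpha\in[1/2,1]$. All these classes have the same cardinality and an eluder dimension of order $T$, so neither quantity determines the rate.
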